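# A WORST-CASE OPTIMAL ALGORITHM FOR THE VERTICES OF THE KNAPSACK POLYTOPE IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the dimension $n\ge 2$ be fixed, let $1\le a_i\le b$, and put $Q=4b/a_{\min}$. We give a deterministic algorithm that generates the vertices of the knapsack polytope $\operatorname{conv}\{x\in\mathbb Z^n: x\ge0,\ ax\le b\}$ with $O(\log^{n-1}Q)$ operations (arithmetic, comparisons, shifts and binary lengths) on integers of $O(\log b)$ bits. A variant takes $O(\log^nQ+\log Q\log b)$ bit operations on a random access machine. On the worst instances, the first bound matches the number of vertices and the second matches the number of bits needed to write them down.

The method extends to any fixed number of inequalities in bounded variables. It also solves the Knapsack Problem with a convex objective function.

**Keywords:** Knapsack polytope, integer hull, vertex enumeration, fixed dimension.

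## 1. INTRODUCTION

Consider the Knapsack Problem

$$\text{(KP)}\qquad \max cx\quad\text{subject to}\quad ax\le b,\quad x\ge 0,\quad x\in\mathbb Z^n,$$

with integers $1\le a_i\le b$. The convex hull of its feasible points is the knapsack polytope. A list of its vertices solves KP for all convex objective functions at once. We ask how fast this list can be produced when $n\ge2$ is fixed. Put $Q=4b/a_{\min}$, where $a_{\min}=\min_i a_i$.

The size of the list is well understood. Shevchenko [21] and Hayes and Larman [11] bounded it by $O(\log^nQ)$. Morgan [16] and Brimkov [2] lowered the bound to $O(\log^{n-1}Q)$, and Cook, Hartmann, Kannan and McDiarmid [3] obtained the exponent $n-1$ for general polyhedra. Veselov [23] proved that this exponent is exact for the knapsack polytope; see also [1] and the survey [24].

The known algorithms spend more than constant time per vertex. The main result of [2], which refines [11], generates the vertices in time

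$$O(\log^{n-1}Q\cdot g\cdot h),$$

where $g$ is the cost of an integer program and $h$ is the cost of a linear program. One integer program is solved in each box of a covering, and linear programs then select the vertices among the solutions. With the subroutines of Eisenbrand [5] and Megiddo [15], this scheme takes $O(\log b\,\log^{n-1}Q+\log^{2n-2}Q)$ arithmetic operations. A faster selection would still leave the first term, which is at least of order $\log^nQ$. The general algorithms of Hartmann [9] and Shevchenko [22] also rely on repeated integer programming, and the method of [20] uses Gomory cuts. Harvey [10] gave an optimal algorithm in the plane. We know of none for any $n\ge3$.

The main result of this paper (Theorem 4 and Corollary 1) removes both factors $g$ and $h$. The vertices can be generated with

$$O(\log^{n-1}Q)\ \text{ operations,}\qquad\text{or with}\qquad O(\log^nQ+\log Q\log b)\ \text{ bit operations.}$$

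Both bounds are optimal in the worst case, up to factors depending on $n$. These factors are large, and we make no claim of practical efficiency.

The integer programs are replaced by one table of reduced lattice bases (Section 2.1). The table yields $O(\log^{n-1}Q)$ candidates for the vertices. The main difficulty is to select the vertices among them in constant average time. We assign to each candidate a *depth*, prove that the average depth is bounded, and show that for most candidates a window determined by the depth decides the question (Section 2.2). The test inside the window takes time polylogarithmic in the depth (Section 2.3).

Several tools are borrowed. The dyadic covering comes from [11], [21], and the candidates are a variant of Gomory's irreducible points [8]. Following a reduced basis while the norm is deformed is a classical idea (see [13]), and the rescaling in Lemma 2 follows [18]. Lemma 3 is the rounding method of Frank and Tardos [6], with the cost analysis needed here. We also use Kannan's embedding [12], Lenstra's branching on hyperplanes [14], and multidimensional parametric search [17].

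## 2. VERTICES OF THE KNAPSACK POLYTOPE

The arguments apply to any fixed number $m$ of inequalities, so we work in that generality. Implied constants depend only on $n$ and $m$, unless stated otherwise.

### 2.1. Definitions and Subsidiary Results

For $x\ne0$, define the integer $\operatorname{len}x$ by $2^{\operatorname{len}x-1}\le|x|<2^{\operatorname{len}x}$. The symbol $\|\cdot\|$ denotes the maximum norm, and $\mathbf 1$ the all-ones vector.

We use a random access machine. Additions, subtractions, comparisons, binary shifts, computations of $\operatorname{len}$ and memory accesses are called *linear operations*. The other operations are multiplication and division with remainder. All of them take constant time on the usual word RAM (for $\operatorname{len}$, see [7]). If only arithmetic and comparisons are allowed, a shift or a length on $\ell$-bit numbers can be simulated in $O(\log\ell)$ steps by repeated squaring.

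In counting bit operations on $\ell$-bit numbers, a linear operation costs $O(\ell)$, and a product or quotient costs $O(\ell\log^2\ell)$ (see [19]). A product of an $\ell$-bit number and a $D$-bit number costs $O(\ell D)$.

Below, $r\le n+1$.

**LEMMA 1.** Let $M$ be a matrix with $r$ columns and rank $r$. Let $M'$ be a *dominant* submatrix, that is, an $r\times r$ submatrix with largest $|\det|$. Then $\|M'z\|\le\|Mz\|\le r\|M'z\|$ for all $z$.

**PROOF.** By Cramer's rule, each row of $M$ is a combination of the rows of $M'$ with coefficients in $[-1,1]$. ∎

For a nonsingular $r\times r$ matrix $G$ with columns $g_j$, put $\delta(G)=\prod_j\|g_j\|/|\det G|$. Cramer's rule gives

$$|t_j|\,\|g_j\|\le r!\,\delta(G)\,\|Gt\|\qquad(t\in\mathbb R^r).\tag{1}$$

By Hermite's reduction theorem, $\delta(G\Theta)\le(4/3)^{r(r-1)/4}\le2^{r^2}$ for some unimodular $\Theta$. We call a unimodular matrix $B$ a *reduced basis for $M$* if

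$$\delta(MB)\le\delta_r:=2^{r^2+r}.$$

An *$\ell$-bit matrix* is one whose entries become integers of length $O(\ell)$ after multiplication by a power of two of length $O(\ell)$. If $M$ is a nonsingular $\ell$-bit matrix and $\delta(MB)=O(1)$, then the entries of the unimodular matrix $B$ have length $O(\ell)$. To see this, apply (1) to $G=MB$ and to a column $t$ of $B^{-1}$ with $t_j\neq0$.

Two nonsingular matrices $M,M'$ are *close* if the norms $\|Mz\|$ and $\|M'z\|$ agree up to a constant factor. Their determinants then also agree in modulus up to a constant factor, as one sees by comparing the volumes of the unit balls. Hence $\delta(M'B)=O(\delta(MB))$.

**LEMMA 2.** Let $M$ be a nonsingular $\ell$-bit $r\times r$ matrix.

(a) Given a unimodular $B$ with $\delta(MB)=O(1)$, and the product $MB$, one can find a reduced basis $B\Theta$ for $M$ with $O(1)$ linear operations. Multiplying any given row by $\Theta$ also takes $O(1)$ linear operations.

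(b) Given $M$ alone, a reduced basis can be found with $O(\ell)$ linear operations and $O(1)$ multiplications.

**PROOF.** (a) Order the columns of $G=MB$ so that the numbers $e_j=\operatorname{len}\|g_j\|$ do not decrease. For an integer constant $\Gamma$, chosen below, put

$$f_1=0,\qquad f_{j+1}=f_j+\max(0,\,e_{j+1}-e_j-\Gamma),\qquad \Phi=\operatorname{diag}(2^{f_j}),\qquad G'=G\Phi^{-1}.$$

Then $\delta(G')=\delta(G)$. The numbers $e'_j=e_j-f_j=\operatorname{len}\|g_j'\|$ increase by steps between $0$ and $\Gamma$. Moreover, $f_i>f_j$ implies $e_i'\ge e_j'+\Gamma$.

Take a unimodular $\Theta'$ such that $G''=G'\Theta'$ has $\delta(G'')\le2^{r^2}$ and columns of nondecreasing norm. One of $g_1',\dots,g_j'$ has a nonzero integer coordinate on some $g_i''$ with $i\ge j$. So (1) gives $\|g_j''\|=O(2^{e_j'})$. Applying (1) to $G'$, we get

$$|\Theta'_{ij}|\le K\,2^{e_j'-e_i'},$$

with a constant $K$ independent of $\Gamma$. Choose $\Gamma\geq1$ with $2^\Gamma>K$. Then $|\Theta'_{ij}|\le K2^{r\Gamma}$, and $\Theta'_{ij}=0$ whenever $f_i>f_j$. Therefore $\Theta=\Phi^{-1}\Theta'\Phi$ is integral and unimodular. Since $G\Theta=G''\Phi$, we have $\delta(G\Theta)\le2^{r^2}$.

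The algorithm tries all unimodular $\Theta'$ with entries at most $K2^{r\Gamma}$ in modulus for which $\Phi^{-1}\Theta'\Phi$ is integral. There are $O(1)$ of them, and each is applied by shifts and additions. It keeps one that minimizes the sum of $\operatorname{len}\|\cdot\|$ over the resulting columns. This choice loses a factor of at most $2^r$ in $\delta$.

(b) Let $M_t$ be a dominant submatrix of the matrix obtained by stacking $\mathrm{Id}$ on $2^tM$. For some integer $t_0=O(\ell)$ we have $M_{-t_0}=\mathrm{Id}$ and $M_{t_0}=2^{t_0}M$. By Lemma 1, $M_t$ and $M_{t+1}$ are close. Once the minors of $M$ are computed, each $M_t$ is found by shifts and comparisons. Start with $B=\mathrm{Id}$ and apply (a) for $t=-t_0,\dots,t_0$, maintaining $B$ and $MB$. ∎

We call such a repeated use of part (a) a *walk*. In a walk, consecutive matrices are close, and their rows are, up to powers of two, rows of one matrix $X$ with $O(1)$ rows. We maintain $B$ and $XB$, and each step costs $O(1)$ linear operations.

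**LEMMA 3.** Let $w\in\mathbb Z^r$ have entries of length at most $\ell$, and let $D\ge1$ be an integer. One can find $\bar w\in\mathbb Z^r$, with entries of length $O(D)$, such that $\bar wz$ and $wz$ have the same sign for all $z\in\mathbb Z^r$ with $\sum|z_i|<2^D$. This takes $O(D)$ operations on numbers of length $O(\ell+D)$, and $O(D(\ell+D))$ bit operations.

**PROOF.** We use induction on $r$. The cases $w=0$ and $r=1$ are trivial, so assume $w_1=\|w\|>0$. Let $M(\sigma,\tau)$ map $p$ to the vector with components

$$2^{-\tau}p_1,\qquad 2^{\sigma-\operatorname{len}w_1}(w_1p_i-w_ip_1)\quad(i=2,\dots,r).$$

We have $\delta(M(0,0))\le2^{r-1}$. Starting from $B=\mathrm{Id}$, walk in $O(D)$ steps to $\sigma=D+1$, $\tau=(r-1)\sigma+r^2+r$. Now $|\det M|\le1/\delta_r$, so some column $p$ of the reduced basis satisfies $\|Mp\|\le1$. Thus $|p_1|\le2^\tau$, and $w'=p_1w-w_1p$ satisfies

$$w_1'=0,\qquad \|w'\|\le2^{-D}w_1.$$

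If $p_1=0$, this forces $p=0$, which is impossible. So we may assume $p_1>0$. Also $\|p\|\le p_1+1$.

For the vectors $z$ in question, $p_1(wz)=w_1(pz)+w'z$ and $|w'z|<w_1$. Hence $wz$ has the sign of $pz$ if $pz\ne0$, and the sign of $w'z$ otherwise. Find $\bar w'$ by induction and put $\bar w=2^D(1+\|\bar w'\|)p+\bar w'$. Besides the walks, we have used $O(1)$ multiplications, each with a factor of length $O(D)$. ∎

For the rest of Section 2, let $P=\{x:Ax\le b\}$ be a bounded polyhedron given by $m$ integer inequalities $A_ix\le b_i$. Assume that $A$ has rank $n$, and put

$$S=P\cap\mathbb Z^n,\qquad s_i(x)=b_i-A_ix+1.$$

Then $s_i\ge1$ on $P$, and an integer point belongs to $S$ exactly when all $s_i$ are positive at it. Let $L\ge2$ be an integer such that the coefficients have length at most $L$ and $s_i<2^L$ on $P$. For $x\in P$, put $k_i(x)=\operatorname{len}s_i(x)$, so that $1\le k_i(x)\le L$.

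For $k\in\mathbb Z^m$, let $M_k$ have rows $2^{-k_i}A_i$, and put $\|z\|_k=\|M_kz\|$. The letter $I$ always denotes a set of $n$ row indices with $\det A_I\ne0$. The corresponding submatrix of $M_k$ is $M_{k,I}$. Let $I(k)$ be the lexicographically first set giving a dominant submatrix. Once the minors of $A$ are known, $I(k)$ is found with $O(1)$ linear operations.

**LEMMA 4.** With $O(L^{n-1})$ linear operations and $O(1)$ multiplications, one can build a table that supplies a reduced basis $B$ for $M_{k,I}$, together with $AB$, for every $I$ and every $k\in\{1,\dots,L\}^m$.

**PROOF.** Being reduced for $M_{k,I}$ depends only on $k_I$ modulo multiples of $\mathbf 1$. So it suffices to treat the vectors $k_I$ with first component $0$ and other components in $[-L,L]$. Treat $k_I=0$ by Lemma 2(b). Obtain every other entry from a neighbouring one by one step of a walk. ∎

Put $\kappa=n\cdot n!\,\delta_n$. If $z_1,\dots,z_n$ are the columns of the basis supplied for $k$ and $I(k)$, then (1) and Lemma 1 give

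$$|t_j|\,\|z_j\|_k\le\kappa\,\Big\|\sum_i t_iz_i\Big\|_k .\tag{2}$$

### 2.2. Candidates and Their Depth

Call $v\in S$ a *candidate* if $\|z\|_{k(v)}\ge1/2$ for all nonzero $z\in\mathbb Z^n$. Its *type* is $I=I(k(v))$. Put $|z|_v=\|M_{k(v),I}\,z\|$. By Lemma 1,

$$|z|_v\ge\frac1{2n}\qquad\text{for all nonzero }z\in\mathbb Z^n.\tag{3}$$

**LEMMA 5.** (a) Every vertex of $\operatorname{conv}S$ is a candidate.

(b) On any line parallel to a coordinate axis or to $\mathbf 1$, there are vectors $k_I(v)$ of at most $(2n)^n$ candidates $v$ of type $I$.

(c) There are $O(L^{n-1})$ candidates. They can be listed without repetition, together with their values $s_i$, with $O(L^{n-1})$ linear operations and $O(1)$ multiplications.

**PROOF.** (a) If $z$ is integral and $\|z\|_{k(v)}<1/2$, then $|A_iz|<s_i(v)$ for all $i$. So $v\pm z\in S$, and for a vertex $v$ this forces $z=0$.

(b) Among these candidates, take $v$ with $k_I(v)$ componentwise greatest. As $w$ runs over them, the points $(2^{-k_i(v)}s_i(w))_{i\in I}$ lie in $[0,1)^n$. By (3), they are at mutual distance at least $1/(2n)$. So there are at most $(2n)^n$ of them.

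(c) The count follows from (b). To list the candidates, consider a table entry $(I,k_I)$, and let $\lambda$ be the minimum of $\|M_{k,I}z\|$ over nonzero integer $z$. By (1), the shortest vector of the reduced basis gives an integer $e$ such that $2^e$ is within a constant factor of $\lambda$. Define the matrix $M^+$ of order $n+1$ by

$$M^+(x,t)=\Big(\big(2^{-k_i}((b_i+1)t-A_ix)\big)_{i\in I},\ 2^et\Big).$$

Neighbouring entries have close matrices $M^+$. So reduced bases for all of them are found as in Lemma 4. We carry along the values of all $m$ forms $(b_i+1)t-A_ix$ on the basis vectors.

Every nonzero integer vector has $M^+$-norm $\Omega(\lambda)$. Let $v$ be a candidate of type $I$ with $k_I(v)=k_I+\rho\mathbf 1$. By (3), $\lambda\ge2^\rho/(2n)$, and hence $\|M^+(v,1)\|=O(\lambda)$. By (1), the vector $(v,1)$ has bounded coordinates in the reduced basis.

For each entry we therefore try $O(1)$ integer combinations of the basis vectors. We keep a combination $(v,1)$ if $v\in S$, $I(k(v))=I$, $k_I(v)-k_I$ is a multiple of $\mathbf 1$, and $v$ is a candidate. The last condition takes $O(1)$ linear operations to check. Indeed, by (2), a shortest nonzero integer vector for $\|\cdot\|_{k(v)}$ has coordinates at most $\kappa$ in modulus in the tabulated basis. Each candidate is kept exactly once. ∎

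Fix the threshold

$$T=\lceil\log_2L\rceil^{2n+4},$$

and note that $T^2=O(L)$. Fix also an integer $\gamma=\gamma(n)$ such that

$$1+(n+1)\big((n+1)2^{d+2}\big)^{n+1}\le2^{\gamma d}\qquad\text{for all }d\ge1.\tag{4}$$

For a type $I$, an index $i\in I$ and $h\in\mathbb Z^{I\setminus\{i\}}$, put

$$H_i(h)=\min\{k_i(w):\ w\text{ is a candidate of type }I,\ \ k_j(w)\le h_j\text{ for all }j\in I\setminus\{i\}\}.$$

If there is no such $w$, put $H_i(h)=L+T$. The function $H_i$ is nonincreasing in each variable. The *depth* of a candidate $v$ of type $I$ is

$$d(v)=1+\max_{i\in I}\big(H_i(h^i-2\cdot\mathbf 1)-H_i(h^i)\big),\qquad\text{where } h^i=(k_j(v))_{j\in I\setminus\{i\}}.$$

Next, put $s_0\equiv1$ and $k_0\equiv1$. For $l\notin I$, write

$$|\det A_I|\,s_l=\sum_{i\in I\cup\{0\}}\alpha_{li}\,s_i,\qquad\alpha_{li}\in\mathbb Z.\tag{5}$$

A candidate $v$ of type $I$ is *tied* if, for some $l\notin I$ and distinct $i,j\in I\cup\{0\}$ with $\alpha_{li}\alpha_{lj}\ne0$,

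$$\big|\operatorname{len}\alpha_{li}+k_i(v)-\operatorname{len}\alpha_{lj}-k_j(v)\big|\le\gamma T+n+2 .$$

A candidate is *regular* if it is not tied and $d(v)\le T$. Otherwise it is *irregular*.

**THEOREM 1.** The sum of the depths of all candidates is $O(L^{n-1})$, and the number of irregular candidates is $O(L^{n-1}/T)$. The depths can be computed, and the irregular candidates identified, with $O(L^{n-1})$ linear operations and $O(1)$ multiplications.

**PROOF.** Fix $I$. By Lemma 5(b), each value of $h^i$ belongs to at most $(2n)^n$ candidates. Summing over the candidates of type $I$, we get

$$\sum_v\big(d(v)-1\big)\le(2n)^n\sum_{i\in I}\ \sum_{h\in\{1,\dots,L\}^{n-1}}\big(H_i(h-2\cdot\mathbf 1)-H_i(h)\big).$$

The cube $\{1,\dots,L\}^{n-1}$ splits into at most $2(n-1)L^{n-2}$ arithmetic progressions with difference $2\cdot\mathbf 1$. Along each of them the sum telescopes to at most $L+T=O(L)$. This proves the first assertion. It also shows that only $O(L^{n-1}/T)$ candidates have depth greater than $T$.

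To count tied candidates, fix $I,l,i,j$. The difference $k_i(v)-k_j(v)$ then takes $O(T)$ values.

- If $i,j\in I$, the vectors $k_I(v)$ lie on $O(TL^{n-2})$ lines parallel to $\mathbf 1$.
- If, say, $j=0$, they lie on $O(TL^{n-2})$ lines parallel to an axis other than the $i$-th.

By Lemma 5(b), there are $O(TL^{n-2})=O(L^{n-1}/T)$ tied candidates.

Finally, $H_i$ is tabulated in increasing order of $h$. Indeed, $H_i(h)$ is the minimum of its values at the $n-1$ lower neighbours of $h$ and of the numbers $k_i(w)$ for the $O(1)$ candidates $w$ with $(k_j(w))_{j\ne i}=h$. Each depth and each check for ties then takes $O(1)$ linear operations. ∎

For a candidate $v$ of type $I$ and an integer $D\ge1$, define the *window*

$$W(v,D)=\{x\in P:\ s_i(x)\le2^Ds_i(v)\ \text{ for all }i\in I\}.$$

Note that $W(v,L)=P$.

**THEOREM 2.** A regular candidate $v$ of depth $d$ is a vertex of $\operatorname{conv}S$ if and only if it is a vertex of $\operatorname{conv}(S\cap W(v,\gamma d))$.

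**PROOF.** Necessity is clear. Assume that $v$ is a vertex of the smaller hull, and let $I$ be its type. Put

$$y(x)=\big(s_i(x)/s_i(v)-1\big)_{i\in I}.$$

This is a linear function of $x-v$, and its components exceed $-1$ on $S$.

We first show that

$$x\in\mathbb Z^n,\quad \tfrac12\le 1+y_i(x)\le2^{\gamma d}\ \ (i\in I)\qquad\Longrightarrow\qquad x\in S.\tag{6}$$

Let $l\notin I$. Since $v$ is not tied, one term on the right of (5), evaluated at $v$, exceeds each other term in modulus by a factor greater than $2^{\gamma T+n+1}\ge2n\,2^{\gamma d}$. This term is positive, because $s_l(v)>0$. In passing from $v$ to $x$, it is at worst halved. The other terms, at most $n$ in number, grow by a factor of at most $2^{\gamma d}$. Hence $s_l(x)>0$, which proves (6).

For each $i\in I$ we have $H_i(h^i)\le k_i(v)$. Therefore

$$H_i(h^i-2\cdot\mathbf 1)\le k_i(v)+d-1<L+T.$$

So there is $w^i\in S$ with $k_i(w^i)\le k_i(v)+d-1$ and $k_j(w^i)\le k_j(v)-2$ for $j\in I\setminus\{i\}$. Consequently

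$$y_i(w^i)<2^d-1,\qquad y_j(w^i)<-\tfrac12\quad(j\ne i).\tag{7}$$

Let $Y=\{y(x):x\in S\cap W(v,d+1),\ x\ne v\}$. This set contains all the $y(w^i)$. We consider two cases.

1. *The set $\operatorname{conv}Y$ misses the nonpositive orthant.* By separation, there is $c\ge0$ with $\sum c_i=1$ and $cy>0$ on $Y$. By (7),

$$0<c_i(2^d-1)-(1-c_i)/2\le c_i2^d-1/2,$$

so $c_i>2^{-d-1}$ for all $i$. Suppose that $x\in S$ and $cy(x)\le0$. Then $\sum c_i(1+y_i(x))\le1$, and so $1+y_i(x)<2^{d+1}$ for all $i$. Thus $x\in W(v,d+1)$, which forces $x=v$. Hence $v$ is a vertex of $\operatorname{conv}S$.

2. *The set $\operatorname{conv}Y$ meets the nonpositive orthant.* By Carathéodory's theorem, there are points $x^0,\dots,x^n\in S\cap W(v,d+1)$, different from $v$, and numbers $\mu_j\ge0$ with

$$\max_j\mu_j=1,\qquad\sum_j\mu_jy(x^j)\le0.$$

Put $N=(n+1)2^{d+2}$. Dirichlet's approximation theorem gives integers $1\le q\le N^{n+1}$ and $p_j$ with $|q\mu_j-p_j|\le1/N$. Then $0\le p_j\le q$, and the $p_j$ are not all zero. Consider the integer point

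$$x^*=v-\sum_jp_j(x^j-v).$$

Since $-1<y_i(x^j)\le2^{d+1}$, we have

$$-\frac12=-\frac{(n+1)2^{d+1}}N\le y_i(x^*)\le(n+1)N^{n+1}\qquad(i\in I).$$

By (4) and (6), $x^*\in S\cap W(v,\gamma d)$. But

$$(x^*-v)+\sum_jp_j(x^j-v)=0.$$

So no linear function has $v$ as its unique minimizer on $S\cap W(v,\gamma d)$. This contradicts the assumption. ∎

### 2.3. Recognizing a Vertex

In this subsection the table is given, $v$ is a candidate of type $I$, $1\le D=O(L)$, and $W=W(v,D)$. A *question* about a vector $c\in\mathbb R^n$ asks for the sign of $cu$, where $u$ is an integer vector with entries of length $O(L)$.

**LEMMA 6.** There is a deterministic procedure with the following properties. It has access to $c$ only through questions. It performs $O(\log 2D)$ questions and operations on numbers of length $O(L)$. It either returns a point $x\in S\setminus\{v\}$ with $c(x-v)\le0$, or correctly reports that $W$ contains no such point.

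**PROOF.** We use the following elementary test. Given a polytope with $O(1)$ known inequalities, compute its vertices $x$ and ask for the sign of $c(x-v)$ at each. This decides whether the polytope meets the halfspace $c(x-v)\le0$, and gives a point of the intersection if it does.

Put $\varepsilon=1/(4m(n+1))$. Fix an integer $\theta=\theta(n)$ such that

$$1+n!\,(2n2^D)^n\le2^{\theta D-1}\qquad\text{for all }D\ge1.$$

We describe a recursive search in an affine subspace $F$, starting with $F=\mathbb R^n$. Put

$$C=\{x\in W\cap F:\ c(x-v)\le0\}.$$

The search either returns a point as required, not necessarily in $C$, or establishes that $C$ has no integer point other than $v$. The cases where $C$ is empty or $F$ is a point are settled at once. Otherwise let $x^0\in C$ be the point given by the test.

For $i=1,\dots,m$, compute $\bar k_i=\operatorname{len}\max_{W\cap F}s_i$. This needs no questions. Then determine

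$$k_i=\max\big(\operatorname{len}\max\nolimits_Cs_i,\ \ \bar k_i-\theta D\big)$$

by bisection, applying the test to $O(\log2D)$ polytopes of the form $W\cap F\cap\{s_i\ge2^{\rho-1}\}$. We have $1\le k_i\le L$ and $0<s_i<2^{k_i}$ on $C$. Hence $\|x-x^0\|_k<1$ on $C$. If $k_i>\bar k_i-\theta D$, we also obtain a point $g^i\in C$ with $s_i(g^i)\ge2^{k_i-1}$.

Take from the table the basis $z_1,\dots,z_n$ for $k$ and $I(k)$. Let $u_1,\dots,u_n$ be the dual basis, which is integral. Call $j$ *short* if $\|z_j\|_k\le\varepsilon$, and *long* otherwise. There are two cases.

1. *For some long $j$, the function $u_jx$ is not constant on $F$.* By (2), $|u_j(x-x^0)|\le\kappa/\varepsilon$ on $C$. Search recursively in the $O(1)$ subspaces $F\cap\{u_jx=t\}$, where $t$ is an integer with $|t-u_jx^0|\le\kappa/\varepsilon$.

2. *For every long $j$, the function $u_jx$ is constant on $F$.* If one of these constants is not an integer, then $F$ has no integer point. Suppose that they are all integers. The directions of $F$ lie in the span $V$ of the short $z_j$, so $r=\dim V\ge1$.

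We claim that $k_i>\bar k_i-\theta D$ for all $i$. For $i\in I$ we have $k_i\le\bar k_i\le k_i(v)+D$. Hence $|z_j|_v\le2^D\|z_j\|_k\le2^D$ for short $j$. Let $x\in W\cap F$ and $z=x-x^0$. Then $z\in V$ and $|z|_v\le2^D$.

Normalize volume in $V$ so that the lattice generated by the short $z_j$ has determinant $1$. By (3) and Minkowski's theorem, the ball of radius $2^D$ in $V$, for the norm $|\cdot|_v$, has volume at most $2^r(2n2^D)^r$. For short $j$, this ball contains the convex hull of $\pm z$ and the $\pm z_l$ with $l\ne j$ short. That convex hull has volume $2^r|u_jz|/r!$. Therefore

$$|u_jz|\le n!\,(2n2^D)^n.$$

Since $n\varepsilon\le1$, the same bound holds for $\|z\|_k$. Consequently, for every $i$,

$$s_i(x)\le s_i(x^0)+2^{k_i}\|z\|_k<2^{k_i+\theta D-1}.$$

Thus $\bar k_i\le k_i+\theta D-1$, as claimed.

All the points $g^i$ are therefore available. Their average $g$ lies in $C$ and satisfies $s_i(g)\ge2^{k_i}/(2m)$ for all $i$. For each short $j$, change the signs of $z_j$ and $u_j$ if necessary, so that $cz_j\le0$. Choose a short $l$ and put

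$$x'=\sum_j\lceil u_jg\rceil z_j,\qquad x''=x'+z_l.$$

Both points arise from $g$ by adding a nonnegative combination of short vectors, with coefficient sum at most $n+1$. So both satisfy $c(x-v)\le0$ and $\|x-g\|_k\le1/(4m)$. All $s_i$ are positive at them, so both belong to $S$. Return one that differs from $v$.

The recursion has depth at most $n$ and bounded branching, which gives the stated cost. Rational numbers are stored as unreduced fractions. Each is formed by boundedly many operations from the data, the table entries and powers of two, so it has length $O(L)$. ∎

**THEOREM 3.** With $O(\log^{2n+2}2D)$ operations on numbers of length $O(L)$, one can establish one of the following assertions:

(i) $v$ is a vertex of $\operatorname{conv}(S\cap W)$;

(ii) $v$ is not a vertex of $\operatorname{conv}S$.

**PROOF.** We use parametric search. Let $t=O(\log2D)$ bound the cost of the procedure of Lemma 6. A set $Y\subseteq S\setminus\{v\}$ *blocks* a linear subspace $E$ if the convex set

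$$K=\{c\in E:\ c(x-v)>0\ \text{ for all }x\in Y\}$$

is empty. We describe a recursive routine for $E$. It either establishes (i), which ends the whole computation, or returns at most $n+1$ points that block $E$. For $E=\mathbb R^n$, the second outcome proves (ii).

Start with $Y=\emptyset$, and run the procedure of Lemma 6 for an unspecified $c$. We maintain the property that all answers given so far are correct for every $c\in K$.

Suppose that the procedure asks for the sign of $cu$. If $u$ is orthogonal to $E$, answer $0$. Otherwise, call the routine for $E\cap u^\perp$ and add the returned points to $Y$. Now $K$ misses $u^\perp$. If $K$ is empty, stop the run. If not, convexity shows that $cu$ has constant sign on $K$, and we answer with that sign.

If the run reaches its end, then $K\ne\emptyset$, and the outcome is valid for every $c\in K$. A report that $W$ contains no suitable point proves (i). If a point $x$ is returned, add it to $Y$; this makes $K$ empty. Whenever $K$ has become empty, Helly's theorem gives at most $n+1$ points of $Y$ that block $E$, and we return them.

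At all times $|Y|=O(t)$. By Helly's theorem, emptiness of $K$, or of $K\cap\{cu>0\}$, is decided by examining $O(t^{n+1})$ subsystems of constant size. So one call performs $O(t^{n+2})$ operations and makes at most $t$ recursive calls. The recursion has depth at most $n$, and the total is $O(t^{2n+2})$. Each subspace $E$ is given by at most $n$ of the vectors $u$, so all numbers have length $O(L)$. ∎

## 3. THE ALGORITHM

Let $Ax\le b$ be a system of $m$ integer inequalities and let $U\ge2$ be an integer. Suppose that all these data have length at most $\ell$. Put

$$S=\{x\in\mathbb Z^n:\ Ax\le b,\ \ 0\le x_j\le U\ \ (j=1,\dots,n)\}.$$

The vertices of $\operatorname{conv}S$ are generated as follows.

1. Apply Lemma 3 to each vector $(-A_i,b_i)$, with $D=\operatorname{len}(nU+1)$, and append the inequalities $0\le x_j\le U$. This preserves $S$ and gives a system as in Section 2, with $L=O(\log U)$.
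2. Build the table and list the candidates (Lemmas 4 and 5).
3. Compute the depths and identify the irregular candidates (Theorem 1).
4. Apply Theorem 3 with $D=L$ to each irregular candidate $v$. Output $v$ if (i) is established.
5. Apply Theorem 3 with $D=\gamma d(v)$ to each regular candidate $v$. Output $v$ if (i) is established.

**THEOREM 4.** Let $n\ge2$ and $m$ be fixed. The vertices of $\operatorname{conv}S$ can be generated deterministically, each exactly once:

(A) with $O(\log^{n-1}U)$ operations on integers of length $O(\ell)$;

(B) with $O(\log^nU+\ell\log U)$ bit operations, using a variant of step 5.

**PROOF.** Every vertex is a candidate. Step 4 decides correctly because $W(v,L)=P$. Step 5 decides correctly by Theorem 2.

(A) Step 1 takes $O(L)$ operations, and steps 2 and 3 take $O(L^{n-1})$. By Theorems 1 and 3, step 4 takes

$$O\big(L^{n-1}T^{-1}\log^{2n+2}L\big)=O\big(L^{n-1}/\log^2L\big)\tag{8}$$

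operations. In step 5, a candidate $v$ costs $O(\log^{2n+2}(2\gamma d(v)))=O(d(v))$ operations. By Theorem 1, the sum of these costs is $O(L^{n-1})$.

(B) Step 1 takes $O(\ell L)$ bit operations. Apart from $O(1)$ multiplications, steps 2 and 3 use only linear operations on numbers of length $O(L)$. So they take $O(L^n)$ bit operations. Each operation in step 4 costs $O(L\log^2L)$, and (8) gives $O(L^n)$ for this step too.

In step 5 we first shorten the numbers. Let $v$ be a regular candidate of type $I$, and put $D=\gamma d(v)\le\gamma T$. Take from the table the reduced basis $B$ for $M_{k(v),I}$, and put $U'=2^{D+1}\kappa$. Every $x\in W(v,D)$ satisfies $|x-v|_v\le2^D$. So, by (1) and (3), the unimodular substitution

$$x=v+B(t-U'\mathbf 1)$$

carries $W(v,D)$ into the cube $0\le t_j\le2U'$.

The inequalities of $W(v,D)$ in the variables $t$ are obtained from $AB$ and the $s_i(v)$ with $O(1)$ linear operations. Apply the algorithm of part (A) to this system in the cube. Its first step takes $O(DL)$ bit operations, by Lemma 3. Its remaining steps work with numbers of length $O(D)$ and take $D^{O(1)}$ bit operations. This is $O(L)$, since $D$ is bounded by a fixed power of $\log L$.

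By Theorem 2, $v$ is a vertex of $\operatorname{conv}S$ exactly when $U'\mathbf 1$ occurs in the resulting list. The cost for $v$ is thus $O(L\,d(v))$, and by Theorem 1 the total is $O(L^n)$. ∎

**COROLLARY 1.** For fixed $n\ge2$, the vertices of the knapsack polytope can be generated with $O(\log^{n-1}Q)$ operations on integers of length $O(\log 2b)$, or with $O(\log^nQ+\log Q\log 2b)$ bit operations. Both bounds are optimal in the worst case, up to factors depending on $n$.

**PROOF.** Apply Theorem 4 with $m=1$ and $U=2^{\operatorname{len}b-\operatorname{len}a_{\min}+1}$. We have $b/a_{\min}\le U\le Q$.

For optimality we use Veselov's theorem [23] (see [24, Theorem 6]). It gives a constant $c_n>0$ such that, for arbitrarily large $\alpha$, some knapsack polytope with $a_1,\dots,a_n,b\le\alpha$ has at least $c_n\log^{n-1}\alpha$ vertices. On these instances our bounds are $O(\log^{n-1}\alpha)$ and $O(\log^n\alpha)$. The first matches the number of vertices.

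For the second, let $\eta>0$. A vertex lying in the cube $[0,\alpha^\eta]^n$ is also a vertex of the convex hull of the feasible points in that cube. By step 1 and Lemma 5, for large $\alpha$ there are $O((\eta\log\alpha)^{n-1})$ such vertices, with an implied constant independent of $\eta$. Fix $\eta$ small enough. Then at least half of all vertices have a coordinate exceeding $\alpha^\eta$. The list of vertices, written in binary, therefore has $\Omega(\log^n\alpha)$ bits. ∎

A convex function attains its maximum over a polytope at a vertex. This gives the following strengthening of [2, Corollary 5].

**COROLLARY 2.** For fixed $n\ge2$ and any convex function $f$, the problem

$$\max f(x)\quad\text{subject to}\quad ax\le b,\quad x\ge0,\quad x\in\mathbb Z^n$$

can be solved with $O(\log^{n-1}Q)$ operations, plus one evaluation and one comparison of values of $f$ per vertex of the knapsack polytope.

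Finally, the number of inequalities may be allowed to grow, at the price of a polynomial factor.

**COROLLARY 3.** For fixed $n\ge2$ and arbitrary $m\geq 2$, the vertices of $\operatorname{conv}S$ can be generated with $m^{O(1)}\log^{n-1}U$ operations. The exponent of $m$ depends only on $n$.

**PROOF.** Carry out step 1 for the whole system. Let $v$ be a vertex. Choose $c$ that takes distinct values on the integer points of $[0,U]^n$ and is minimized over $S$ at $v$. The convex sets

$$\{x\in[0,U]^n:\ A_ix\le b_i,\ cx<cv\}$$

have no common integer point. By Doignon's theorem [4], some subfamily of at most $2^n$ of them already has none. So $v$ is a vertex for a subsystem of at most $2^n$ inequalities in the cube. Conversely, a vertex for such a subsystem is a vertex of $\operatorname{conv}S$ whenever it lies in $S$.

Apply Theorem 4(A) to all these subsystems, and discard the points outside $S$. To remove repetitions, store each remaining point $v$ in a cell indexed by its type $I$ in the whole system and by the first $n-1$ components of $k_I(v)$. By Lemma 5(b), a cell receives at most $(2n)^n$ distinct points. So each point is processed with $m^{O(1)}$ operations. ∎
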